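# Submodularity of the probabilistic knapsack constraint with independent log-concave gamma weights at small risk levels

Claude

*Autonomous unpublished manuscript*

**Keywords:** Probabilistic knapsacks; Submodular functions; Value-at-risk; Gamma convolutions

**Abstract.** A probabilistic knapsack constraint with risk level $\epsilon$ bounds the $(1-\epsilon)$-quantile of the total weight of the chosen items. For independent normal weights and $\epsilon\le 1/2$, a closed formula shows that this quantile is a submodular set function. We ask whether it remains submodular for skewed weights, where no such formula is available.

We prove that it does for every $\epsilon\le 0.03$ if the weights are independent and each is a shifted log-concave sum of independent gamma variables, or a limit of such sums. This covers any number of exponential, normal, Gumbel and gamma weights, with arbitrary scales and with gamma shapes at least one. For gamma weights with shapes at least $k$, the admissible risk level rises to $1/2-O(k^{-1/2})$, and this order is best possible. In contrast, for every $\epsilon<1/2$, one triangular weight or one gamma weight of shape below one, together with two normal weights, can violate submodularity. Under the assumptions of the positive result, we obtain the convex hull of the exact probabilistic knapsack set with variable capacity.

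## 1. Introduction

We study the 0–1 solutions of a knapsack constraint with random weights. Let $N$ be a finite set of items with independent weights $\tilde a_i$, $i\in N$. For a capacity $b$ and a risk level $0<\epsilon<1$, the *probabilistic knapsack set* is

$$X:=\left\{x\in\{0,1\}^N:\ \mathbf{Prob}(\tilde ax\le b)\ge 1-\epsilon\right\}.$$

It is the set of binary points with $q(x)\le b$, where

$$q(x):=\min\{z:\ \mathbf{Prob}(\tilde ax\le z)\ge 1-\epsilon\},\qquad x\in\mathbb R^N_+ .$$

For $S\subseteq N$ with characteristic vector $\chi_S$, let $f(S):=q(\chi_S)$ and $\rho_i(S):=f(S\cup i)-f(S)$, omitting the braces of singletons. The function $f$ is submodular if $\rho_i(S)\ge\rho_i(T)$ whenever $S\subseteq T\subseteq N\setminus i$. We write $\Phi$ for the standard normal distribution function and $\Omega:=-\Phi^{-1}(\epsilon)$.

*Motivation.* Atamtürk and Narayanan [1] develop extended and lifted cover inequalities for level sets of submodular functions, with $X$ as the intended application. Only one of their three uncertainty models is exact. If the weights are normal and $\epsilon\le1/2$, then

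$$f(S)=\sum_{i\in S}\mathbf E\,\tilde a_i+\Omega\Big(\sum_{i\in S}\mathbf{Var}\,\tilde a_i\Big)^{1/2}$$

is submodular. The other two models replace $X$ by a subset. Since weights such as processing times and claim sizes are usually skewed, it is natural to ask for which other distributions $f$ itself is submodular.

The question concerns $f$ rather than $X$. Every independence system is a level set of some submodular function, namely the number of maximal independent sets that do not contain $S$. That function requires a list of all maximal solutions and changes with $b$. The quantile is computed from the distributions, and it is the only function that describes $X$ for all capacities at once.

We show that $f$ is submodular for all $\epsilon\le0.03$ if the weights are independent log-concave gamma convolutions or limits of them (Proposition 2). The bound does not depend on the number of items or on their scales.

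*Relevant literature.* Fortz and Poss [2] observe that the probabilistic constraint is linear for gamma weights with a common scale. The conditional value-at-risk, which is an upper bound on $f$, has been studied through newsvendor games, whose cost is a multiple of it plus a modular term. Özen et al. [3] consider symmetric unimodal distributions, and Chen et al. [4] prove that this cost is submodular for all independent log-concave densities. Lagoa et al. [5] show that the continuous relaxation of $X$ is convex for symmetric log-concave weights and $\epsilon\le1/2$. Neither property implies that $f$ is submodular, as Proposition 3 shows. We know of no earlier submodularity result for the exact quantile with gamma weights of different scales.

Gouriéroux et al. [6] give general formulas for the first two derivatives of $q$. Distribution functions of weighted gamma sums are compared under majorization in [7–10], and we take from this work the method of differentiating with respect to a scale by Laplace transforms. Shape one is also the dividing line in Yu's solution [10] of the unique crossing conjecture. The proof of Lemma 3 applies a first-zero argument to the standard integral equation of an infinitely divisible density, in the spirit of Yamazato [11]. We refer to Bondesson [12] for generalized gamma convolutions.

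*Outline.* In Section 2 we prove submodularity by comparing the density of the total weight with a normal density. In Section 3 we show that the assumptions on the distributions and on the risk level cannot be dropped. In Section 4 we derive the polyhedral consequences.

## 2. Submodularity analysis

In this section we define the class of weights, establish the required inequalities for the normal distribution, and transfer them to gamma convolutions.

### 2.1. Gamma convolutions

**Definition 1.** A *gamma convolution* is a random variable $c+\sum_{\ell=1}^L\gamma_\ell/\lambda_\ell$, where $c\in\mathbb R$, $0<\lambda_1<\dots<\lambda_L$, and the $\gamma_\ell$ are independent gamma variables with unit scale and shapes $k_\ell>0$. We call the $\lambda_\ell$ its *rates* and $k_1$ its *leading shape*. For $k\ge1$, let $\mathcal G_k$ be the class of limits in distribution of gamma convolutions with leading shape at least $k$.

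Each class $\mathcal G_k$ is closed under shifts, positive scaling and independent sums. It contains the constants and, by the central limit theorem, the normal distributions. The class $\mathcal G_1$ contains the Gumbel distribution, which is the limit of $\sum_{\ell\le n}\gamma_\ell/\ell-\ln n$ with unit shapes. Lemma 3 and the proof of Proposition 3 show that a gamma convolution is log-concave if and only if its leading shape is at least one.

A *generalized gamma convolution* is a nonnegative random variable $W$ with

$$\ln\mathbf E\,e^{uW}=cu+\int\ln\frac{\lambda}{\lambda-u}\,\tau(d\lambda),\qquad u<\lambda_0, \tag{1}$$

where $\tau$ is a measure on $(0,\infty)$ and $\lambda_0$ is the infimum of its support. The expectation is infinite for $u>\lambda_0$ [12].

**Proposition 1.** *Every generalized gamma convolution with a log-concave density belongs to $\mathcal G_1$.*

**Proof.** Let $p$ be the density. If the log-concave function $e^{\lambda_0t}p(t)$ decreased somewhere, it would decay exponentially, and $\mathbf E\,e^{uW}$ would be finite for some $u>\lambda_0$. Hence it is nondecreasing. It follows that $\lambda_0>0$ and that $\mathbf E\,e^{uW}\ge C/(\lambda_0-u)$ as $u\uparrow\lambda_0$, for some $C>0$.

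Divide (1) by $-\ln(\lambda_0-u)$ and let $u\uparrow\lambda_0$. Dominated convergence gives $\tau(\{\lambda_0\})\ge1$. Keeping this atom, and truncating and discretizing the rest of $\tau$, gives gamma convolutions with leading shape at least one whose Laplace transforms converge to that of $W$. □

For $k\ge1$ let

$$\beta(k):=2\sqrt{\frac{k+1}{k(2k+3)}},\qquad \omega(k):=\beta(k)+\min\left\{\beta(k),\sqrt{3/8}\right\}. \tag{2}$$

Note that $\omega(k)\le\sqrt{8/k}$. Our main result uses the following assumptions:

($\mathcal A$.1) the weights are independent,

($\mathcal A$.2) all weights belong to $\mathcal G_k$ for some $k\ge1$,

($\mathcal A$.3) $0<\epsilon\le\Phi(-\omega(k))$, that is, $\Omega\ge\omega(k)$.

Table 1 lists some admissible risk levels.

**Table 1.** Risk levels that satisfy ($\mathcal A$.3).

| $k$ | 1 | 2 | 5 | 20 | 100 |
|---|---|---|---|---|---|
| $\omega(k)$, rounded up | 1.878 | 1.539 | 1.216 | 0.626 | 0.283 |
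| every $\epsilon$ up to | 0.03 | 0.06 | 0.11 | 0.26 | 0.38 |

### 2.2. Bounds for the normal distribution

For $\alpha\in\mathbb R$ let

$$M(\alpha):=\int_0^\infty e^{-\alpha y-y^2/2}\,dy,\qquad R:=-M'=1-\alpha M,\qquad D:=\frac RM=\frac1M-\alpha .$$

Then $D$, $V:=-D'$ and $-V'$ are the mean, variance and third central moment of the density $e^{-\alpha y-y^2/2}/M$ on $y>0$. All three tend to zero as $\alpha\to\infty$. Differentiating $D$ gives

$$V=1-\frac DM=1-\alpha D-D^2, \tag{3}$$

so $0<V<1$. Let $U:=-V'/V$.

**Lemma 1.** *For all $\alpha\in\mathbb R$,*

(i) $R>1/(\alpha^2+3)$,

(ii) $U\le\min\{2D,\sqrt{3/8}\}$,

(iii) $D^2\le R(1+2R)/(1+3R)$.

**Proof.** (i) Integration by parts gives $\int_0^\infty y^3e^{-\alpha y-y^2/2}dy=(\alpha^2+3)R-1$.

(ii) Let $H:=D^2-V$ and $G:=-H'=V(2D-U)$. Repeated differentiation of (3) gives

$$U=\frac DV-\alpha-2D=\frac{(1-V)H}{DV} \tag{4}$$

and

$$H'=\frac HM-2DV,\qquad G'=\frac GM-2V^2-3(1-V)H,\qquad U'=\frac{(1-V)(H-2V^2)}{V^2}.$$

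A function that tends to zero at $+\infty$, and has a negative derivative wherever it is nonpositive, is positive everywhere. This yields first $H>0$, an inequality of Sampford [13], and then $G>0$. Thus $0<U<2D$.

If $U'\le0$ at some point, then $D^2\le V+2V^2$ there. Because $(D^2-V)/D$ increases with $D$, (4) implies at that point

$$U^2\le\frac{4V(1-V)^2}{1+2V}=\frac38-\frac{(1-4V)^2(3-2V)}{8(1+2V)}\le\frac38 .$$

So $U$ is increasing wherever it exceeds $\sqrt{3/8}$. Since $U\to0$ as $\alpha\to\infty$, it never exceeds this value.

(iii) As $\alpha+D=D/R$, (4) and $U\le2D$ give $V\ge R/(1+3R)$. By (3), $D^2=R(1-V)$. □

**Lemma 2.** *If $\alpha_1<\alpha_2$, $R(\alpha_1)+R(\alpha_2)\le1/k$ and $z\ge\omega(k)$, then*

$$(\alpha_2+z)D(\alpha_2)\le(\alpha_1+z)D(\alpha_1).$$

**Proof.** Write $D_j=D(\alpha_j)$ and $V_j=V(\alpha_j)$, and note that $D_1>D_2$. The function $\psi(R):=R(1+2R)/(1+3R)$ is increasing and concave for $R\ge0$, and so is $\sqrt\psi$. Lemma 1(iii) therefore gives

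$$D_1+D_2\le2\sqrt{\psi\big(1/(2k)\big)}=\beta(k).$$

By Lemma 1(ii) and $V=-D'$,

$$V_1-V_2=\int_{\alpha_1}^{\alpha_2}UV\,d\alpha\le(D_1-D_2)\min\left\{D_1+D_2,\sqrt{3/8}\right\}.$$

Using (3), we obtain $\alpha_2D_2-\alpha_1D_1=D_1^2-D_2^2+V_1-V_2\le\omega(k)(D_1-D_2)$. □

### 2.3. Comparing a gamma convolution with a normal distribution

Let $W$ be a gamma convolution with $c=0$, leading shape at least one, and $K:=\sum_\ell k_\ell>1$. Its density on $t>0$ is

$$p(t)=\frac{\prod_\ell\lambda_\ell^{k_\ell}}{\Gamma(K)}\;t^{K-1}\;\mathbf E\exp\Big(-t\sum_\ell\lambda_\ell B_\ell\Big), \tag{5}$$

where $B$ has the Dirichlet distribution with parameters $k_\ell$. From here on, primes denote derivatives in $t$. Let $s:=-p'/p$, and for $\lambda>0$ define the following functions of $t$:

$$m(\lambda):=\int_0^te^{-\lambda y}\,\frac{p(t-y)}{p(t)}\,dy,\qquad r(\lambda):=1-(\lambda-s)\,m(\lambda),\qquad d(\lambda):=\frac{r(\lambda)}{m(\lambda)} .$$

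Because $(pm)'=p-\lambda pm$, we have $m'=r$. A subscript $\ell$ on $m$, $r$ or $d$ denotes the value at $\lambda_\ell$.

For fixed $t$, let $\eta(y):=\int_0^y\big(s(t)-s(t-u)\big)du$ for $y<t$, and $\eta(y):=\infty$ for $y\ge t$. Then, with $s=s(t)$,

$$\frac{p(t-y)}{p(t)}=e^{sy-\eta(y)}\quad(y\in\mathbb R),\qquad m(\lambda)=\int_0^\infty e^{-(\lambda-s)y-\eta(y)}dy. \tag{6}$$

**Lemma 3.** *For all $t>0$ we have $s<\lambda_1$, $s'>0$ and $s''<0$. Moreover, $r(\lambda)$ is positive and nonincreasing in $\lambda\ge\lambda_1$, and $\sum_\ell k_\ell r_\ell=1$.*

**Proof.** Since $k_1\ge1$ and $K>1$, $W$ is the sum of an exponential variable with rate $\lambda_1$ and an independent gamma convolution, with density $p_0$ say. Hence $(e^{\lambda_1t}p)'=\lambda_1e^{\lambda_1t}p_0>0$, that is, $s<\lambda_1$. Put $\nu_\ell:=\lambda_\ell-s>0$.

Differentiating the Laplace transform $\prod_\ell(1+u/\lambda_\ell)^{-k_\ell}$ of $p$ shows that $\sum_\ell k_\ell m_\ell=t$. We also have

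$$r_\ell'=s'm_\ell-\nu_\ell r_\ell,\qquad r_\ell''=s''m_\ell+(\nu_\ell^2+3s')r_\ell-s'.$$

Three differentiations of $\sum_\ell k_\ell m_\ell=t$ therefore give $\sum_\ell k_\ell r_\ell=1$ and

$$ts'=\sum_\ell k_\ell\nu_\ell r_\ell,\qquad ts''=-\sum_\ell k_\ell\big[(\nu_\ell^2+3s')r_\ell-s'\big]. \tag{7}$$

By (5), $s+(K-1)/t$ is analytic at zero, so $s'>0$ and $s''<0$ for small $t$. Suppose that one of these inequalities fails somewhere, and let $t$ be the first such point. Then $s$ is increasing and concave on $(0,t]$. With $\kappa:=s'(t)\ge0$, we have $\eta(y)\ge\kappa y^2/2$ for $y\ge0$, and the inequality is strict for $y\ge t$.

By (6), $\nu_\ell m_\ell<1$. Thus $r_\ell>0$, and the first identity in (7) gives $\kappa>0$. Now (6) gives $m_\ell\le M(\nu_\ell/\sqrt\kappa)/\sqrt\kappa$, and so, by Lemma 1(i),

$$r_\ell\ge R\big(\nu_\ell/\sqrt\kappa\big)>\frac{\kappa}{\nu_\ell^2+3\kappa}.$$

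The second identity in (7) gives $s''(t)<0$. Neither inequality fails at $t$, a contradiction.

Finally, $1-r(\lambda)=\int_0^\infty e^{-u-\eta(u/(\lambda-s))}du$. As $\eta$ is positive and nondecreasing on $(0,\infty)$, this integral is less than one and nondecreasing in $\lambda$. □

The next lemma is the central step. A single normal curve, fitted at one rate, bounds both the tail probability and the value of $d$ at smaller rates.

**Lemma 4.** *Suppose that $\mathbf{Prob}(W>t)\le\Phi(-\omega(k))$. If $\lambda_1\le\lambda<\mu$ and $r(\lambda)+r(\mu)\le1/k$ at $t$, then $\mu\,d(\mu)\le\lambda\,d(\lambda)$ at $t$.*

**Proof.** Let $g(y):=e^{sy-\eta(y)}$ and $g_0(y):=e^{sy-\kappa y^2/2}$. Because $0<m(\mu)<1/(\mu-s)$, we can choose $\kappa>0$ so that

$$\int_0^\infty e^{-\mu y}\big(g(y)-g_0(y)\big)dy=0. \tag{8}$$

For $y<t$ we have $\eta(y)/y^2=\int_0^1(1-u)\,s'(t-uy)\,du$. By Lemma 3, this ratio is nondecreasing in $y$ on the whole real line. Since $g<g_0$ for $y\ge t$, (8) forces $g>g_0$ at some positive point. Hence there is $y_0>0$ with $g\ge g_0$ on $(-\infty,y_0)$ and $g\le g_0$ on $(y_0,\infty)$. For every $\xi\le\mu$, (8) now gives

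$$\int_0^\infty e^{-\xi y}(g-g_0)\,dy=\int_0^\infty\Big(e^{(\mu-\xi)y}-e^{(\mu-\xi)y_0}\Big)e^{-\mu y}(g-g_0)\,dy\le0. \tag{9}$$

Put $z:=s/\sqrt\kappa$. By (6), (9) with $\xi=0$, and $g\ge g_0$ on the negative axis,

$$\frac{\mathbf{Prob}(W>t)}{\mathbf{Prob}(W\le t)}=\frac{\int_{-\infty}^0g}{\int_0^\infty g}\ge\frac{\int_{-\infty}^0g_0}{\int_0^\infty g_0}=\frac{\Phi(-z)}{\Phi(z)} .$$

Thus $\mathbf{Prob}(W>t)\ge\Phi(-z)$, which implies $z\ge\omega(k)$.

Let $\alpha_1:=(\lambda-s)/\sqrt\kappa$ and $\alpha_2:=(\mu-s)/\sqrt\kappa$, so that $0<\alpha_1<\alpha_2$. From (8) and from (9) with $\xi=\lambda$, we have $m(\mu)=M(\alpha_2)/\sqrt\kappa$ and $m(\lambda)\le M(\alpha_1)/\sqrt\kappa$. Therefore

$$r(\mu)=R(\alpha_2),\quad d(\mu)=\sqrt\kappa\,D(\alpha_2),\quad r(\lambda)\ge R(\alpha_1),\quad d(\lambda)\ge\sqrt\kappa\,D(\alpha_1).$$

In particular, $R(\alpha_1)+R(\alpha_2)\le1/k$, and Lemma 2 yields

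$$\mu\,d(\mu)=\kappa(\alpha_2+z)D(\alpha_2)\le\kappa(\alpha_1+z)D(\alpha_1)\le\lambda\,d(\lambda).\qquad\square$$

### 2.4. Differentiating the quantile

Let $Q(\theta)$ be the $(1-\epsilon)$-quantile of $W=\sum_\ell\theta_\ell\gamma_\ell$ as a function of the scales $\theta_\ell=1/\lambda_\ell$. Formula (5) does not require distinct rates. By the implicit function theorem, $Q$ is therefore smooth on the positive orthant.

**Lemma 5.** *If $\lambda_h\ne\lambda_\ell$, then*

$$\theta_h\theta_\ell\,\frac{\partial^2Q}{\partial\theta_h\,\partial\theta_\ell}=k_hk_\ell\,m_hm_\ell\,\frac{\lambda_hd_h-\lambda_\ell d_\ell}{\lambda_h-\lambda_\ell}, \tag{10}$$

*where the right-hand side is evaluated at $t=Q(\theta)$.*

**Proof.** Let $\partial_\ell:=\theta_\ell\,\partial/\partial\theta_\ell$, let $F$ be the distribution function of $W$, and let $P_\ell:=p\,m_\ell$, which is the convolution of $p$ with $e^{-\lambda_\ell y}$. The operator $\partial_\ell$ multiplies the Laplace transform of $p$ by $-k_\ell u/(\lambda_\ell+u)$. Inverting transforms, and using partial fractions for the last identity, we get

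$$\partial_\ell F=-k_\ell P_\ell,\qquad\partial_hp=-k_hP_h',\qquad\partial_hP_\ell=-k_h\frac{P_\ell'-P_h'}{\lambda_h-\lambda_\ell}.$$

Differentiating $F(Q)=1-\epsilon$ gives $\partial_\ell Q=k_\ell P_\ell(Q)/p(Q)=k_\ell m_\ell$. Apply $\partial_h$ to this equation, using $P_h'=p(1-\lambda_hm_h)$, the same formula for $P_\ell'$, and $m_\ell'=r_\ell$:

$$\begin{aligned}\frac{\partial_h\partial_\ell Q}{k_hk_\ell}&=-\frac{\lambda_hm_h-\lambda_\ell m_\ell}{\lambda_h-\lambda_\ell}+m_\ell(1-\lambda_hm_h)+r_\ell m_h\\&=\frac{\lambda_hm_\ell-\lambda_\ell m_h}{\lambda_h-\lambda_\ell}-(\lambda_h+\lambda_\ell-s)\,m_hm_\ell .\end{aligned}$$

Since $d(\lambda)=1/m(\lambda)-\lambda+s$, this is (10). □

We can now prove the main result. The symbols $\vee$ and $\wedge$ denote the componentwise maximum and minimum.

**Proposition 2.** *Under ($\mathcal A$.1)–($\mathcal A$.3),*

$$q(x\vee\bar x)+q(x\wedge\bar x)\le q(x)+q(\bar x)\qquad\text{for all }x,\bar x\in\mathbb R^N_+ . \tag{11}$$

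*In particular, $f$ is submodular.*

**Proof.** We may assume $|N|\ge2$. Suppose first that every weight is a gamma convolution with leading shape at least $k$. Shifts add a linear function to $q$, so we take them to be zero.

Consider $x>\mathbf 0$ such that all gamma terms of $W=\tilde ax$ have distinct rates. The term of $W$ with the smallest rate is the leading term of some item, and $K\ge2$. Hence Section 2.3 applies to $W$. Let $t=q(x)$, so that $\mathbf{Prob}(W>t)=\epsilon\le\Phi(-\omega(k))$.

Let $h$ and $\ell$ be terms of two different items $i$ and $j$, and let $h^*$ and $\ell^*$ be the leading terms of these items. By Lemma 3,

$$k(r_h+r_\ell)\le k_{h^*}r_{h^*}+k_{\ell^*}r_{\ell^*}\le1 .$$

Lemma 4 now shows that the right-hand side of (10) is nonpositive. Summing (10) over all terms $h$ of item $i$ and $\ell$ of item $j$ gives

$$x_ix_j\,\frac{\partial^2q}{\partial x_i\,\partial x_j}\le0 .$$

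The points $x$ considered are dense in the positive orthant, so this inequality holds throughout it. Integration gives (11) for positive $x$ and $\bar x$ (see [14]).

In the general case, take vectors $\tilde a^n$ of independent gamma convolutions with leading shapes at least $k$ that converge in distribution to $\tilde a$. For $x\ge\mathbf 0$, the variables $\tilde a^n(x+\mathbf 1/n)$ converge in distribution to $\tilde ax$. They are log-concave by Lemma 3, so $\tilde ax$ is log-concave or constant [15]. Its support is then an interval, its quantile function is continuous, and the $(1-\epsilon)$-quantiles converge to $q(x)$. Adding $\mathbf 1/n$ commutes with $\vee$ and $\wedge$, so (11) passes to the limit. □

**Example 1.** Let $\epsilon=0.01$, and let $\tilde a_1,\tilde a_2,\tilde a_3$ be exponential with means 6, 3 and 2. With $u=e^{-t/6}$, each tail probability is a polynomial in $u$. Table 2 gives these polynomials and the resulting quantiles.

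**Table 2.** Quantiles for three exponential weights.

| $S$ | $\mathbf{Prob}(\tilde a\chi_S>t)$ | $f(S)$ |
|---|---|---|
| $\{1\}$ | $u$ | 27.631 |
| $\{2\}$ | $u^2$ | 13.816 |
| $\{3\}$ | $u^3$ | 9.210 |
| $\{1,2\}$ | $2u-u^2$ | 31.775 |
| $\{1,3\}$ | $(3u-u^3)/2$ | 30.064 |
| $\{2,3\}$ | $3u^2-2u^3$ | 16.991 |
| $\{1,2,3\}$ | $1-(1-u)^3$ | 34.203 |

Here $\rho_3(\{1\})=2.433$ and $\rho_3(\{1,2\})=2.428$. The slack is less than $0.02\%$ of $f(N)$, so even a close approximation of the quantiles would not decide submodularity.

**Remark 1.** Under the same assumptions, $q$ is also convex on $\mathbb R^N_+$. For gamma convolutions, the matrix with entries $x_ix_j\,\partial^2q/\partial x_i\partial x_j$ has zero row sums because $q$ is positively homogeneous. Its off-diagonal entries are nonpositive, so it is positive semidefinite. Convexity passes to the limit as above.

## 3. Counterexamples

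In this section we examine assumptions ($\mathcal A$.2) and ($\mathcal A$.3). The weights remain independent.

### 3.1. Other distributions

Let $N=\{1,2,3\}$, where $\tilde a_2$ and $\tilde a_3$ are normal with variance $v$. Suppose that $\tilde a_1$ has a density $p$ that is positive and smooth near $t:=f(1)$, and let $s=-p'/p$.

**Lemma 6.** *If $s''(t)>s(t)s'(t)$, then $f$ is not submodular for all sufficiently small $v>0$.*

**Proof.** We may take the normal means to be zero. Let $F$ be the distribution function of $\tilde a_1$. Adding a centered normal variable of variance $v$ changes $F$ into

$$F+\frac v2F''+\frac{v^2}{8}F''''+o(v^2),$$

uniformly near $t$. Substituting $p'=-sp$, $p''=(s^2-s')p$ and $p'''=(3ss'-s^3-s'')p$, we find that the new quantile is

$$t+\frac s2\,v+\frac{s''-ss'}{8}\,v^2+o(v^2).$$

Applying this with variances $v$ and $2v$ gives $\rho_3(\{1,2\})-\rho_3(\{1\})=(s''-ss')v^2/4+o(v^2)$. □

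**Proposition 3.** *In each of the following cases, $f$ is not submodular for sufficiently small $v>0$:*

(i) *$\tilde a_1$ is gamma with shape below one, and $\epsilon\in(0,1)$ is arbitrary;*

(ii) *$\tilde a_1$ is symmetric triangular, and $\epsilon\in(0,1/2)$ is arbitrary;*

(iii) *$\tilde a_1$ is a gamma convolution with leading shape below one, and $\epsilon$ belongs to a suitable sequence tending to zero.*

**Proof.** We verify the condition of Lemma 6.

(i) For unit scale and shape $k_1<1$, we have $s=1+(1-k_1)/t$. Thus $s>0$, $s'<0$ and $s''>0$.

(ii) For support $[-1,1]$, we have $0<t<1$ and $s=1/(1-t)$. Thus $s''-ss'=s^3>0$.

(iii) Take $c=0$. The function $e^{\lambda_1t}p(t)$ is a multiple of $t^{k_1-1}$ convolved with finitely many exponentially decaying gamma densities. It is therefore asymptotic to $Ct^{k_1-1}$ for some $C>0$. A log-concave function that tends to zero does so exponentially, so $s'(t_0)<0$ for arbitrarily large $t_0$.

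Suppose that $(ps')'=p(s''-ss')\le0$ on $[t_0,\infty)$ for such a point. Then $s'\le p(t_0)s'(t_0)/p$ on this interval, where $p$ is bounded. Hence $s\to-\infty$, which is impossible for a density. So $s''>ss'$ at arbitrarily large $t$. □

By Propositions 2 and 3(iii), a gamma convolution can be combined with arbitrary normal weights, with $f$ submodular at all small risk levels, if and only if it is log-concave. In case (ii) all three weights are symmetric and log-concave. The conditional value-at-risk is then submodular [4] and the continuous relaxation is convex [5], yet $f$ is not submodular.

### 3.2. Larger risk levels

**Proposition 4.** *Let $N=\{1,2\}$, where both weights are gamma with unit scale and shape $k$. If $k=1$, then $f$ is not submodular for $0.29\le\epsilon<1$. For all sufficiently large integers $k$, it is not submodular for $0\le\Omega\le1/(2\sqrt k)$.*

**Proof.** Submodularity requires $f(N)\le2f(1)$. For $k=1$, we have $f(1)=\ln(1/\epsilon)$ and $\mathbf{Prob}(\tilde a_1+\tilde a_2>t)=(1+t)e^{-t}$. The requirement becomes $\epsilon\,(1+2\ln(1/\epsilon))\le1$. The left-hand side is concave in $\epsilon$, exceeds one at $0.29$, and equals one at $1$.

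For large $k$, the Cornish–Fisher expansion [16] gives $f(1)=k+\Omega\sqrt k+(\Omega^2-1)/3+o(1)$, uniformly for bounded $\Omega$. The same formula with $2k$ in place of $k$ gives $f(N)$. In the stated range,

$$f(N)-2f(1)=\tfrac13-(2-\sqrt2)\,\Omega\sqrt k+o(1)\ge0.04+o(1).\qquad\square$$

Thus the best possible bound on $\Omega$ in ($\mathcal A$.3) is of order $k^{-1/2}$. We do not determine the best constants. For $\mathcal G_1$, the best bound on $\epsilon$ lies between $0.03$ and $0.29$. The common choice $\epsilon=0.05$ is covered for $\mathcal G_2$, but our proof does not cover it for exponential weights.

## 4. Valid inequalities

Throughout this section we assume ($\mathcal A$.1)–($\mathcal A$.3). The polyhedral results of [1] also require $f$ to be nondecreasing. As in the normal case, nonnegative means are sufficient for this.

**Proposition 5.** *For all $i\in N$ and $S\subseteq N\setminus i$, we have $\mathbf E\,\tilde a_i\le\rho_i(S)\le f(i)$.*

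**Proof.** The upper bound follows from Proposition 2 and $f(\emptyset)=0$. For the lower bound, add an item $0$ with a centered normal weight of standard deviation $\sigma$. The assumptions still hold, so $\rho_i(S)\ge\rho_i(S\cup0)$.

For $T\subseteq N$, the log-concave variable $Z=\tilde a\chi_T$ has finite variance. Hence, for fixed $c$ and $\sigma\to\infty$,

$$\mathbf{Prob}(Z+\tilde a_0\le\sigma\Omega+c)=\mathbf E\,\Phi\Big(\Omega+\frac{c-Z}{\sigma}\Big)=1-\epsilon+\Phi'(\Omega)\frac{c-\mathbf EZ}{\sigma}+O(\sigma^{-2}).$$

It follows that $f(T\cup0)=\sigma\Omega+\mathbf EZ+o(1)$, and so $\rho_i(S\cup0)\to\mathbf E\,\tilde a_i$. □

Suppose that the means are nonnegative and that $0<f(i)\le b$ for all $i\in N$. Then $X$ satisfies all assumptions of [1, Section 2]. For instance, let $f(S)>b$ and fix an order of $N\setminus S$. Let $E$ consist of $S$ and all $j\notin S$ with $\rho_j(S\cup J_j)\ge\max_{i\in S}f(i)$, where $J_j$ is the set of predecessors of $j$. By [1, Proposition 5], the extended cover inequality

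$$\sum_{i\in E}x_i\le|S|-1$$

is valid for the exact set $X$. The sequence-independent bounds on lifting coefficients in [1, Proposition 7] apply to $X$ as well.

If the capacity is a variable, we obtain a complete linear description, with no condition on the means. Let

$$Y:=\left\{(x,z)\in\{0,1\}^N\times\mathbb R:\ \mathbf{Prob}(\tilde ax\le z)\ge1-\epsilon\right\}.$$

**Proposition 6.** *The set $\operatorname{conv}(Y)$ is described by $\mathbf 0\le x\le\mathbf 1$ and the inequalities*

$$\sum_{j=1}^{|N|}\rho_{\pi_j}\big(\{\pi_1,\dots,\pi_{j-1}\}\big)\,x_{\pi_j}\le z \tag{12}$$

*for all permutations $\pi$ of $N$. Separation takes one sorting and $|N|$ exact evaluations of $f$. For any $c\in\mathbb R^N$, minimizing $z-cx$ over $Y$ takes polynomially many such evaluations.*

**Proof.** The set $Y$ is the epigraph of $f$, which is submodular with $f(\emptyset)=0$. By the theorems of Edmonds [17] and Lovász [18], the convex envelope of such a function on $[0,1]^N$ is the maximum of the left-hand sides of (12). This maximum is attained by ordering the components of $x$ nonincreasingly; see [19] for the normal case. The optimization problem is the minimization of the submodular function $f(S)-c\chi_S$, which is polynomial in the oracle model [20]. □

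**Example 2.** For the weights of Example 1, the permutations $(1,2,3)$ and $(3,2,1)$ give

$$27.63x_1+4.14x_2+2.42x_3\le z,\qquad 17.21x_1+7.78x_2+9.21x_3\le z,$$

with coefficients rounded down. The exact versions of these two inequalities, the four others of the form (12), and the bounds on $x$ describe $\operatorname{conv}(Y)$.
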